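# ON THE CYCLE TEST FOR THE HITCHCOCK DISTRIBUTION PROBLEM WITH TWO OR MORE INDICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Merrill M. Flood [2, Theorem 8] gave a test for optimality in the distribution problem of Frank L. Hitchcock [1] that remains valid in the degenerate case: no cyclic exchange of shipments, of any length, may lower the cost. This condition is now called cyclical monotonicity. Ambrosio and Pratelli [3], Pratelli [4], Schachermayer and Teichmann [5], Beiglböck, Goldstern, Maresch and Schachermayer [6], and others [7, 8] have carried it over to infinite problems.<sup>1</sup> For problems with $N\ge3$ indices, Griessler [10] proved the test sufficient when the cost is continuous and bounded by a sum of integrable functions. De Pascale [11] treated the Coulomb cost. Petrache [12] gave a counterexample with infinite costs and asked what the right condition on the cost is.

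This paper measures what the test guarantees when long exchanges are left unexamined, and when continuity is dropped. Costs are non-negative Borel functions. Write $D$ for the cost of the trial solution, $D_*$ for the optimal cost, and $D_0$ for the cost of the product of the margins. There are three results.<sup>2</sup>

**(a)** Suppose that $D_0<\infty$ and that only exchanges among at most $h$ routes are tested. Then
$$D_0-D\ \ge\ \frac{1-N/h}{N-1}\,(D_0-D_*).$$
This holds for every $h\ge2$ when $N=2$, and for $h\equiv N \pmod{N(N-1)}$ in general. The constant is best possible, even for finite problems. In Flood's own setting, stopping his test at order $h$ leaves an error of at most $(2/h)(D_0-D_*)$. Equality can occur as soon as the last order of his test is omitted.

**(b)** Suppose that $D_0<\infty$, that the complete test is passed, and that the cost is upper semicontinuous in each variable separately, with at most $k\ge2$ exceptions. Then
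$$D_0-D\ \ge\ \frac{1}{k-1}\,(D_0-D_*),$$
and the constant is again best possible. The case $k=2$ gives optimality, even under a weaker integrability condition, and strictly extends Griessler's theorem. For $k=3$ the test fails already for a lower semicontinuous cost with values $0,1,2$ on a compact space.

**(c)** For repulsive costs of Coulomb type, the complete test is sufficient with no restriction on the margins.

The speed of computing procedures is not considered. For the complete test with two indices, nothing is added to [6].

## 2. The Problem

Let $N\ge2$, and let $\mu_1,\dots,\mu_N$ be Borel probability measures, the *margins*, on Polish spaces $S_1,\dots,S_N$. A point of $S=S_1\times\dots\times S_N$ is a *route*. A Borel cost $d:S\to[0,\infty]$ is given. A *trial solution* is a Borel probability measure $\pi$ on $S$ with margins $\mu_i$. Put

$$D(\pi)=\int d\,\mathrm d\pi,\qquad D_*=\inf_\pi D(\pi),\qquad D_0=D(\pi_0), \tag{2.1}$$

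where $\pi_0=\mu_1\otimes\dots\otimes\mu_N$. A *solution* is a trial solution of cost $D_*$. Hitchcock's problem is the case of two finite spaces, with the total supply scaled to one.

A list of routes $z^1,\dots,z^l$ is a *rearrangement* of $p^1,\dots,p^l$ if, for each $i$, the two lists have the same $i$-th coordinates apart from order. Repetitions are allowed. A set $\Gamma$ is *$h$-monotone* if $d$ is finite on $\Gamma$ and

$$\sum_s d(p^s)\le\sum_s d(z^s) \tag{2.2}$$

for every rearrangement of every list of at most $h$ routes of $\Gamma$. It is *monotone* if this holds for all $h$.

A trial solution *passes the test of order $h$* if it is carried by an $h$-monotone Borel set. It *passes the complete test* if it is carried by a monotone Borel set. By intersecting the sets, we see that this is the same as passing the tests of all orders.

Flood states his test for a matrix $X$ whose positive cells form a forest of $t$ trees, each optimal for its own rows and columns. Row and column constants are subtracted from $d$ so that the reduced costs vanish on the positive cells and are non-negative within each tree's block. Let $p_{ab}$ be the least reduced cost in the rows of tree $a$ and the columns of tree $b$; thus $p_{aa}=0$. His theorem says that $X$ is optimal exactly when

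$$p_{a_1a_2}+p_{a_2a_3}+\dots+p_{a_la_1}\ge0 \tag{2.3}$$

for all distinct $a_1,\dots,a_l$ and all $2\le l\le t$.

If (2.3) holds for $l\le h$, then $X$ passes our test of order $h$. Indeed, rearranging at most $h$ positive cells changes the cost by the sum of the reduced costs of the new cells. This is at least a sum of numbers $p_{ab}$ along closed walks of total length at most $h$, and such walks split into loops and simple cycles.

## 3. Fundamental Theorems

The following standard facts are used without proof, along with the theorems of Fubini and Hahn–Banach.

**Regularity Theorem** [16]. A Borel set of probability one in a Polish space contains a σ-compact set of probability one. The projections of a σ-compact set are σ-compact, and hence Borel.

**Gluing Theorem** [16]. If a random variable $U$ has law $\mu_i$ and $\pi$ is a trial solution, then an extension of the probability space carries a random route with law $\pi$ whose $i$-th coordinate is $U$.

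**König's Theorem** [17]. The edges of a finite bipartite multigraph with all degrees at most $l$ can be partitioned into $l$ matchings.

**Free Group Theorem** [18]. A free group of finite rank embeds in the rotation group $SO(3)$. Any finite subset of it is mapped injectively into some finite quotient.

We also need a simple construction. The *cyclic rearrangement* of $N$ routes $p^1,\dots,p^N$ is given by

$$z^s_i=p^{\,s+i}_i\qquad(\text{superscripts modulo }N). \tag{3.1}$$

Each new route takes one coordinate from each old one. Hence, if the $p^s$ are independent random routes with margins $\mu_i$, every $z^s$ has law $\pi_0$.

## 4. The Dual Problem

The dual variables are real functions $u_i$, which we call potentials. Given sets $\Gamma\subset F\subset S$, we require

$$\sum_i u_i(z_i)\le d(z)\ \text{ on }F,\qquad\text{with equality on }\Gamma. \tag{4.1}$$

Measurability is not required at this stage.<sup>3</sup>

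Let $W$ be the real vector space with a basis element $[i,x]$ for each index $i$ and each $x\in S_i$. Put $e(z)=\sum_i[i,z_i]$. Let $K$ be the convex cone of finite sums

$$\sum_{z\in F}\lambda_z\,e(z),\qquad \lambda_z\ge0\ \text{ for } z\notin\Gamma. \tag{4.2}$$

Suppose that $z$ occurs in a rearrangement of routes of $\Gamma$, and that the whole rearrangement lies in $F$. The two lists have the same sum of vectors $e$, so $-e(z)\in K$.

**Lemma A.** *Let $\Gamma$ be monotone and let $d$ be finite on $F\supset\Gamma$. If $-e(z)\in K$ for every $z\in F$, then (4.1) can be satisfied.*

Proof: The hypothesis makes $K$ a subspace. For $w\in K$, let $P(w)$ be the infimum of $\sum\lambda_zd(z)$ over the representations (4.2) of $w$.

Consider a representation of $0$ with integer coefficients. Its negative part is a list of routes of $\Gamma$, and its positive part is a rearrangement of that list. Hence $\sum\lambda_zd(z)\ge0$. The same follows for real coefficients, since the representations of $0$ on a given finite set of routes form a rational polyhedral cone.

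Thus $P(0)=0$. Adding a fixed representation of $-w$ to those of $w$ shows that $P(w)>-\infty$. So $P$ is a finite sublinear functional on $K$.

Choose a linear functional $L\le P$, extend it linearly to $W$, and set $u_i(x)=L([i,x])$. For $z\in F$ we have $L(e(z))\le d(z)$. For $z\in\Gamma$ we also have $L(-e(z))\le-d(z)$. ∎

Call the index $i$ *regular* if $\mu_i$ is purely atomic, or if $d$ is upper semicontinuous in $x_i$ whenever the other coordinates are fixed.

**Lemma B.** *Let $d$ be finite $\pi_0$-almost everywhere, and let $\pi$ pass the complete test. Then $\pi$ is carried by a σ-compact set $\Gamma$, with projections $E_i$, for which there are potentials satisfying (4.1) on all of $E=E_1\times\dots\times E_N$. For every regular index $i$, the function $u_i$ is Borel on $E_i$.*

Proof: By Fubini's theorem, for $\mu_i$-almost every $x$, the cost with $i$-th coordinate fixed at $x$ is finite almost everywhere for the product of the other margins. Choose a σ-compact monotone set $\Gamma$ carrying $\pi$, all of whose coordinates have this property. When $\mu_i$ is purely atomic, arrange also that $E_i$ is countable. Put $F=E\cap\{d<\infty\}$.

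Fix $p,p'\in\Gamma$, and draw $q^2,\dots,q^N$ independently from $\pi$. Almost surely these routes lie in $\Gamma$, and the cyclic rearrangements of both lists
$$p,q^2,\dots,q^N\qquad\text{and}\qquad p',q^2,\dots,q^N$$
lie in $F$. So $\pm e(z)\in K$ for every route $z$ of either rearrangement.

The routes that receive $p_i$ and $p'_i$ agree in their other coordinates. Subtracting, we get $[i,p_i]-[i,p'_i]\in K$. Therefore, for every $z\in E$,
$$-e(z)=-e(p)+\sum_i\bigl([i,p_i]-[i,z_i]\bigr)\in K.$$
Lemma A now applies, and the inequality in (4.1) is trivial on $E\setminus F$.

Each $x\in E_i$ is the $i$-th coordinate of a route of $\Gamma$. Hence

$$u_i(x)=\inf_{w}\Bigl\{d(x,w)-\sum_{j\ne i}u_j(w_j)\Bigr\}, \tag{4.3}$$

where $w$ runs over $\prod_{j\ne i}E_j$, and $(x,w)$ is the route with $x$ in place $i$. If $i$ is regular, then either $E_i$ is countable or (4.3) is an infimum of upper semicontinuous functions. In both cases $u_i$ is Borel. ∎

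## 5. Linear Graphs

The positive results use a tree of routes that links two trial solutions. The examples use a count of edges in a forest.<sup>4</sup>

**Lemma C.** *Let $\pi,\pi'$ be trial solutions and let $r\ge0$. There are random routes $Q^1,\dots,Q^r$ with law $\pi'$, and random routes*
$$P^0,\dots,P^r,\qquad P^{s,i}\quad(1\le s\le r,\ 3\le i\le N)$$
*with law $\pi$, such that*

$$Q^s_1=P^{s-1}_1,\qquad Q^s_2=P^s_2,\qquad Q^s_i=P^{s,i}_i\quad(i\ge3). \tag{5.1}$$

Proof: Draw $P^0$. For $s=1,\dots,r$, adjoin first $Q^s$, then $P^s$, then the $P^{s,i}$. Each new route has just one prescribed coordinate, so the Gluing Theorem applies. ∎

We call this family a *tree of length $r$*. It has $r(N-1)+1$ routes $P$, and (5.1) uses no coordinate position of any of them twice.

Next let $k\ge2$, and let $Y$ be a group with distinguished elements $a_1=1,a_2,\dots,a_k$. In $Y^k$, call the routes $(y,\dots,y)$ *diagonal* and the routes $(a_1y,\dots,a_ky)$ *shifted*.

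Take a rearrangement of $l$ diagonal routes, and fix the permutations that produce it. Form a graph whose vertices are the $l$ places in the old list. For each shifted route of the new list and each $i\ge2$, draw an edge labelled $a_i$. It runs from the place supplying the route's first coordinate to the place supplying its $i$-th.

**Lemma D.** *Suppose that no non-empty reduced word of length at most $l$ in $a_2,\dots,a_k$ and their inverses equals $1$. If the new list contains $r$ shifted routes, then the graph is a forest of $l-r(k-1)$ trees.*

Proof: Each coordinate of each place is used once. So at most one edge with a given label leaves a vertex, and at most one enters it. A cycle, including a loop or a double edge, would therefore spell a non-empty reduced word $w$ of length at most $l$ with $wy=y$ for some $y$. This is excluded. The graph is thus a forest with $l$ vertices and $r(k-1)$ edges. ∎

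A diagonal route in the new list must also occur in the old one. It can be cancelled from both when (2.2) is checked.

## 6. The Test of Limited Order

Call $h$ *admissible* if $N=2$ and $h\ge2$, or if $h=N+rN(N-1)$ for an integer $r\ge0$. Put
$$\theta=\frac{1-N/h}{N-1}.$$

**Theorem 1.** *Let $D_0<\infty$ and let $h$ be admissible. If $\pi$ passes the test of order $h$, then*

$$D_0-D(\pi)\ \ge\ \theta\,(D_0-D_*). \tag{6.1}$$

Proof: Let $\pi'$ be a trial solution of finite cost. Take $N$ independent trees from Lemma C. If $N\ge3$, give each of them length $r$. If $N=2$, give them lengths $h-2$ and $0$. In either case the trees contain $h$ routes $P$ and $(h-N)/(N-1)=\theta h$ routes $Q$ in all.

In a tree of length $r$, the routes $Q$ leave $r(N-2)+1$ coordinates of each index unused. This number is the same for all $N$ trees. Group the unused coordinates of each tree into spare routes, by a rule depending only on their positions. Each spare route has margins $\mu_i$.

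For each $j$, apply the cyclic rearrangement to the $j$-th spare routes of the $N$ trees. These are independent, so the resulting routes have law $\pi_0$.

We have now rearranged $h$ routes with law $\pi$ into $\theta h$ routes with law $\pi'$ and $(1-\theta)h$ routes with law $\pi_0$. Inequality (2.2) holds almost surely. Taking expectations gives
$$D(\pi)\le\theta D(\pi')+(1-\theta)D_0 .$$
Let $D(\pi')$ tend to $D_*$. ∎

**Corollary 1A.** *In Hitchcock's problem, let $X$ be a forest of $t$ trees, each optimal for its subproblem, and let $2\le h<t$. If (2.3) holds for $l\le h$, then*

$$D(X)-D_*\le\frac2h\,(D_0-D_*). \tag{6.2}$$

*For every such $h$ and $t$ there is an example with equality in which $X$ is not optimal.*

Proof: The inequality follows from Section 2 and Theorem 1.

For the example, first let $t=h+1$. Take equal supplies and demands, and let $X$ be diagonal. With indices modulo $t$, put
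$$d_{aa}=2,\qquad d_{a,a+1}=1,\qquad d_{a,a+j}=2+t-j\quad(2\le j\le t-1).$$
Then $p_{ab}=d_{ab}-2$.

Consider a cycle of at most $h$ steps, of which $b$ have size $j\ge2$. The step sizes add up to $wt$ for an integer $w$, and the sum (2.3) equals $(b-w)t$. Since $wt\le b(t-1)+h<(b+1)t$, we have $w\le b$. So the sum is non-negative.

Direct calculation gives $D(X)=2$, $D_*=1$ and $D_0=1+h/2$, which is equality in (6.2).

For larger $t$, replace one row and its column by several copies that share their supply and demand equally. The three costs are unchanged, and a cycle of at most $h$ steps becomes a closed walk of the same length in the first example. ∎

**Theorem 2.** *For every $N\ge2$ and every admissible $h$, the constant $\theta$ in (6.1) cannot be increased, even for finite spaces with uniform margins and finite costs.*

Proof: Let $Y$ be a finite quotient of the free group on $a_2,\dots,a_N$ in which no non-empty reduced word of length at most $h$ equals $1$. Such quotients exist with arbitrarily large order. Take every $S_i=Y$, with the uniform measure.

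Call $y,y'$ *near* if $y'=wy$ for a word $w$ of length at most $h$. Call a route *scattered* if no two of its coordinates are near. Define
$$d=\begin{cases}0&\text{on shifted routes,}\\ 1&\text{on diagonal routes,}\\ 1/(1-\theta)&\text{on scattered routes,}\\ h&\text{elsewhere.}\end{cases}$$

We show that the diagonal is $h$-monotone. Take a rearrangement of $l\le h$ diagonal routes. After cancellation we may suppose that $l\ge1$ and that the new list has no diagonal route. If it has a route of the fourth kind, (2.2) holds. Otherwise it consists of $r$ shifted and $l-r$ scattered routes.

By Lemma D, $r(N-1)<l$, so there is a scattered route. Its coordinates come from $N$ different trees, since places in one tree carry near elements. Hence $l-r(N-1)\ge N$, and
$$\frac rl\le\frac{1-N/l}{N-1}\le\theta .$$
The new cost is $(l-r)/(1-\theta)\ge l$, as required.

The uniform measure on the diagonal thus passes the test of order $h$, and its cost is $1$. The uniform measure on the shifted routes shows that $D_*=0$. As $|Y|\to\infty$, the proportion of scattered routes tends to one. So $D_0\to1/(1-\theta)$, and $(D_0-1)/D_0\to\theta$. ∎

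## 7. The Complete Test

We shall use the following condition, which is of the type introduced for two indices in [3].

**Condition M.** The cost is finite $\pi_0$-almost everywhere. For each $i$, the set of $w\in\prod_{j\ne i}S_j$ with

$$\int d(x,w)\,\mathrm d\mu_i(x)<\infty \tag{7.1}$$

has positive measure for the product of the other margins.

By Fubini's theorem, Condition M holds whenever $D_0<\infty$.

**Theorem 3.** *Let $2\le k\le N$, and let all but at most $k$ indices be regular. Suppose that $\pi$ passes the complete test.*

*(i) If $k=2$ and Condition M holds, then $\pi$ is a solution and has finite cost.*

*(ii) If $D_0<\infty$, then*

$$D_0-D(\pi)\ \ge\ \frac{D_0-D_*}{k-1}. \tag{7.2}$$

Proof: Condition M holds in both parts. Number the indices so that those above $k$ are regular, and take $\Gamma$, $E_i$ and $u_i$ from Lemma B.

A *majorant* of $u_i$ will mean a real, integrable Borel function $g_i$ with $g_i\ge u_i$ outside a $\mu_i$-null Borel set. Majorants exist: choose $w\in\prod_{j\ne i}E_j$ satisfying (7.1), and use (4.3). For any choice of majorants, put
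$$g(z)=\sum_ig_i(z_i),\qquad G=\sum_i\int g_i\,\mathrm d\mu_i .$$
Since $g\ge d$ almost everywhere for $\pi$, we have

$$0\le D(\pi)\le G<\infty. \tag{7.3}$$

For $i>k$ the function $u_i$ is Borel, and for $\pi$-almost every $p$,
$$-\sum_{j\ne i}g_j(p_j)\le u_i(p_i)\le g_i(p_i).$$
So $u_i$ is integrable. From now on we take $g_i=u_i$ for $i>k$.

Let $\pi'$ be a trial solution of finite cost, and form a tree of length $r$. Put $v_i=g_i-u_i$. Almost surely all routes $P$ lie in $\Gamma$, all routes $Q$ lie in $E$, and $v_i\ge0$ at every $i$-th coordinate that occurs. By (4.1),
$$(g-d)(Q)\le\sum_{i\le k}v_i(Q_i),\qquad (g-d)(P)=\sum_{i\le k}v_i(P_i).$$
Since (5.1) uses no coordinate position twice, it follows that

$$\sum_{s=1}^r(g-d)(Q^s)\ \le\ \sum_{s=0}^r(g-d)(P^s)+\sum_{s=1}^r\sum_{i=3}^k(g-d)(P^{s,i}). \tag{7.4}$$

The possibly non-measurable potentials do not appear in (7.4), and all its terms are integrable. Taking expectations, we find
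$$r\,\bigl(G-D(\pi')\bigr)\le\bigl(r(k-1)+1\bigr)\bigl(G-D(\pi)\bigr).$$
Divide by $r$, let $r\to\infty$, and let $D(\pi')$ tend to $D_*$. The result is

$$D(\pi)-D_*\le(k-2)\bigl(G-D(\pi)\bigr). \tag{7.5}$$

For $k=2$ this proves (i).

For (ii), let $U_i$ be the infimum of the integrals of the majorants of $u_i$. It is finite by (7.3), and (7.5) holds with $\sum U_i$ in place of $G$. We show that $\sum U_i\le D_0$.

Let $d_j(x_{j+1},\dots,x_N)$ be the integral of $d$ over its first $j$ variables against $\mu_1\otimes\dots\otimes\mu_j$. We claim that

$$\sum_{i\le j}U_i+\sum_{i>j}u_i(x_i)\le d_j(x_{j+1},\dots,x_N)\qquad(x_i\in E_i). \tag{7.6}$$

For $j=0$ this is (4.1). Assume it for $j$, and fix $x_{j+2},\dots,x_N$. If $d_{j+1}$ is infinite there, nothing needs proof. Otherwise (7.6) provides a majorant of $u_{j+1}$, namely $d_j(\,\cdot\,,x_{j+2},\dots,x_N)$ less a constant. Integrating this majorant gives (7.6) for $j+1$.

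The case $j=N$ is $\sum U_i\le D_0$. Hence $D(\pi)-D_*\le(k-2)(D_0-D(\pi))$, which is equivalent to (7.2). ∎

**Corollary 3A.** *If $D_0<\infty$ and $d$ is upper semicontinuous in each of $N-2$ of its variables separately, then every trial solution that passes the complete test is a solution.*

This contains the theorem of [10], since a cost bounded by a sum of integrable functions has $D_0<\infty$. The next theorem shows that the number of regular indices cannot be lowered, and that (7.1) cannot be waived for even one index.

**Theorem 4.** *(i) Let $3\le k\le N$. There is a problem with compact spaces, a bounded lower semicontinuous cost and $N-k$ regular indices, in which a trial solution passes the complete test, gives equality in (7.2), and is not a solution.*

*(ii) There is a problem with three countable discrete spaces and a finite cost, in which (7.1) holds for every $w$ when $i=1,2$, and a trial solution of finite cost passes the complete test without being a solution.*

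Proof: (i) Take one-point spaces for the indices above $k$, and suppress these coordinates. For the others take $Y=SO(3)$ with Haar measure, and let $a_2,\dots,a_k$ freely generate a subgroup. Put
$$d=\begin{cases}0&\text{on shifted routes,}\\ 1&\text{on diagonal routes,}\\ (k-1)/(k-2)&\text{elsewhere.}\end{cases}$$
The first two sets are closed and disjoint, so $d$ is lower semicontinuous.

Take a rearrangement of $l$ diagonal routes, with diagonal routes cancelled from the new list. By Lemma D it has at most $l/(k-1)$ shifted routes. Its cost is therefore at least
$$\frac{k-1}{k-2}\Bigl(l-\frac l{k-1}\Bigr)=l .$$
So Haar measure placed on the diagonal passes the complete test, and it has cost $1$.

Haar measure placed on the shifted routes has the same margins, so $D_*=0$. Both sets are $\pi_0$-null, so $D_0=(k-1)/(k-2)$. These values give equality in (7.2).

(ii) On triples of positive integers let
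$$d(x)=\max(0,\ 1+x_3-x_1-x_2).$$
For $n\ge1$, let $\pi$ give mass $2^{-n}$ to $(2^{n-1},2^{n-1},2^n)$. Let $\pi'$ give mass $2^{-n-1}$ to each of $(2^n,1,2^n)$ and $(1,2^n,2^n)$.<sup>5</sup>

Under either measure, each of the first two coordinates equals $2^j$ with probability $2^{-j-1}$ for $j\ge0$. The third equals $2^n$ with probability $2^{-n}$ for $n\ge1$. So the margins agree, while $D(\pi)=1$ and $D(\pi')=0$.

The sum of $1+x_3-x_1-x_2$ over a list is unchanged by rearrangement. This function is at most $d$ everywhere and equals $d$ on the support of $\pi$. Thus $\pi$ passes the complete test. Finally $d\le x_3$, which gives (7.1) for $i=1,2$. ∎

In the last example $\int d^{\,q}\,\mathrm d\pi_0<\infty$ for every $0<q<1$. So the first moment in Corollary 3A cannot be replaced by a lower one.

## 8. The Singular Case

Let every $S_i$ be $\mathbb R^n$, and let

$$d(x)=\sum_{i<j}f(|x_i-x_j|). \tag{8.1}$$

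Here $f:[0,\infty)\to[0,\infty]$ is continuous, non-increasing, and infinite exactly at $0$. The Coulomb cost has $f(s)=1/s$. If two margins share an atom, then $d$ is infinite on a set of positive $\pi_0$-measure, and Theorem 3 does not apply. Lemma A can still be used.<sup>6</sup>

**Theorem 5.** *For the cost (8.1) and arbitrary margins, a trial solution that passes the complete test is a solution.*

Proof: Let $\pi$ pass the test. We compare it with an arbitrary trial solution $\pi'$ of finite cost; if there is none, the assertion is trivial.

Both measures are carried by routes with distinct coordinates. Under either of them, a point $y$ is therefore used with probability $\sum_i\mu_i(\{y\})$. Let $T$ be the set of points for which this probability is one. It has at most $N$ elements.

Choose a σ-compact monotone set $\Gamma$ carrying $\pi$, with projections $E_i$, all of whose routes use every point of $T$. Each point outside $T$ is avoided by some route of $\Gamma$. Let $F$ consist of the routes of $\prod E_i$ that have distinct coordinates and use every point of $T$. Then $\Gamma\subset F$ and $\pi'(F)=1$.

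*Existence of potentials.* Let $z\in F$. Choose $p^1,\dots,p^N\in\Gamma$ with $p^i_i=z_i$. For each coordinate of $p^1$ outside $T$, add a route of $\Gamma$ that avoids it. In the resulting list of $l$ routes, no point outside $T$ is used $l$ times.

Regard each route $p$ as a matching that joins the index $i$ to the point $p_i$. Superpose the $l$ matchings and delete one copy of each edge of $z$. The indices and the points of $T$ now have degree $l-1$, and the other points have degree at most $l-1$.

König's Theorem splits the remaining edges into $l-1$ matchings. Each covers all vertices of degree $l-1$, and so is a route of $F$. Thus $z$ occurs in a rearrangement lying in $F$. Lemma A now gives potentials satisfying (4.1).

*Measurability.* Fix $i$. If $E_i$ is finite, then $u_i$ is Borel and bounded on it. So suppose that $E_i$ is infinite.

Call $w\in\prod_{j\ne i}E_j$ a *partner* if its coordinates are distinct and include all of $T$. For $x\in E_i\setminus T$ and a partner $w$, either $(x,w)\in F$ or $d(x,w)=\infty$. Also, any route of $\Gamma$ with $i$-th coordinate $x$ has this form. Hence (4.3) holds on $E_i\setminus T$ with $w$ running over the partners. It follows that $u_i$ is Borel on $E_i$.

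*An upper bound.* We first show that each $y\notin T$ is avoided by some partner. Choose $q\in\Gamma$ avoiding $y$. Since $E_i$ is infinite, we can choose $p\in\Gamma$ such that $q$ does not use $p_i$.

In the union of the matchings $p$ and $q$, follow the alternating path that starts at $p_i$. It ends at a point $y'$ used by $q$ and not by $p$, so $y'\notin T$. In $q$, replace the edges of this path by the path's edges from $p$. The new route has $i$-th coordinate $p_i$, and its other coordinates are the points of $q$ except $y'$. They form a partner avoiding $y$.

Now select one partner, and for each of its coordinates outside $T$ select another partner that avoids that coordinate. Let $B$ be the finite set of points outside $T$ used by the selected partners. Every point of $B$ is avoided by one of them.

Choose $\varepsilon>0$ so that distinct points of $B$ are at least $2\varepsilon$ apart. Any $x$ is at distance less than $\varepsilon$ from at most one point of $B$. So some selected partner has all its coordinates outside $T$ at distance at least $\varepsilon$ from $x$. By (4.3), there is a constant $C$ such that

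$$u_i(x)\le C+\sum_{a\in T}f(|x-a|)\qquad(x\in E_i\setminus T). \tag{8.2}$$

For $z\in F$ with $z_i=x\notin T$, the sum in (8.2) is at most $d(z)$. Since $D(\pi')<\infty$ and $T$ is finite, the positive part of $u_i$ is integrable.

*Conclusion.* This holds for every $i$. Since $\sum u_i(p_i)=d(p)\ge0$ on $\Gamma$, the negative parts are integrable as well. Integrating (4.1) against $\pi$ and $\pi'$ gives
$$D(\pi)=\sum_i\int u_i\,\mathrm d\mu_i\le D(\pi').\qquad∎$$

## Footnotes

1. The theorem of [6] concerns two indices and a Borel cost with values in $[0,\infty]$. A trial solution of finite cost that passes the complete test is optimal, provided that $\{d=\infty\}$ is the union of a closed set and a $\pi_0$-null set. For the necessity of the test with several indices, see [9].

2. To my knowledge, the sharp constants in (6.1), (6.2) and (7.2), the sufficiency of the test with two arbitrary indices when $N\ge3$, and its failure for bounded costs are new. The borrowed ideas are identified in the notes below.

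3. Griessler [10] also proceeds by first obtaining potentials without measurability, for real-valued costs, and then regularizing them by the classical transform (4.3).

4. For $N=2$, Lemma C is a finite piece of the chain used by Beiglböck [8]. The factor $k-1$ has a counterpart in Arkin and Hassin's analysis of local search for weighted set packing [13], which compares non-negative weights rather than savings over $D_0$. The examples in Theorems 2 and 4(i) are modelled on the irrational rotation of Ambrosio and Pratelli [3], which needs infinite costs. Replacing one rotation by a free group, as in the Banach–Tarski paradox, allows a bounded cost.

5. Simons [14] discovered that the expectation of a sum of three random variables need not be determined by their separate laws. The two measures used here are, apart from a sign, an example of Puccetti, Rigo, Wang and Wang [15].

6. Sufficiency for the Coulomb cost, in the setting of density functional theory, is due to De Pascale [11]. The point of Theorem 5 is that the margins may be unequal and may have atoms of any size, including the degenerate case in which $T$ is not empty.
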